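\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Duality of\\ Geometric Tests for Forward-Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-flatness of a submersive discrete-time system can be decided with a sequence of distributions or with a sequence of codistributions. Schrotshamer, Kolar and Sch\"oberl proved that the two sequences annihilate each other by constructing explicit bases and counting dimensions. This note gives a shorter proof, which needs only the maximality and minimality properties that define the sequences. The setting is unchanged: the result is local around an equilibrium, under the constant-dimension assumption of the two tests. An example illustrates the argument.
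\end{abstract}

\section{Introduction}

A continuous-time control system is flat, in the sense of Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, if its trajectories are freely parameterized by an output and finitely many of its time derivatives. Forward-flatness is the discrete-time notion in which future values take over the role of the derivatives. It can be decided by either of two algorithms. The test of Kolar, Diwold and Sch\"oberl \cite{KDS} produces distributions $E_0\subset E_1\subset\cdots$ from largest projectable subdistributions. The test of Kolar, Schrotshamer and Sch\"oberl \cite{KSS} produces codistributions $P_1\supset P_2\supset\cdots$ from smallest invariant codistributions.

Schrotshamer, Kolar and Sch\"oberl \cite[Theorem 10]{SKS} showed that $P_k=E_{k-1}^{\perp}$, and theirs is the only earlier proof known to us. (For static feedback linearizability, two tests had been compared in \cite{MKT}.) It starts from matching normalized bases of $E_{k-1}$ and $P_k$ and collects the higher-order derivatives of their coefficients in a matrix. The projectable subdistribution is constructed from the kernel of this matrix and the invariant codistribution from its rows \cite[Propositions 7 and 9]{SKS}. The resulting bases are then contracted with each other, and a dimension count based on \cite[Corollary 8]{SKS} gives equality.

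We show that neither construction is needed. It suffices to ask when a given vector field belongs to $E_k$, and when it annihilates $P_{k+1}$. Maximality removes the projectable subdistribution from the first question, and minimality removes the invariant codistribution from the second. What remains is the rule $(A+B)^\perp=A^\perp\cap B^\perp$ of linear algebra.

The ingredients are known. We keep the induction and the adapted coordinates of \cite{SKS}. That the largest projectable subdistribution contains every projectable vector field of the given distribution is noted in \cite{KDS}. Our use of minimality is an instance of the classical duality between invariant distributions and codistributions, see \cite{Isidori,NvdS} and, in the context of flatness, \cite{KSSb}. It rests on moving a derivative past coefficients that are constant on fibres, a step that also occurs in the proof of \cite[Proposition 7]{SKS}. Our contribution is the observation that these facts already give the theorem.

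Sections \ref{sec:systems} and \ref{sec:tests} fix the notation and state the two tests. Section \ref{sec:duality} contains the proof. Section \ref{sec:further} treats the projectable subdistributions and the role of the regularity assumption, and Section \ref{sec:example} works through an example.

\section{Discrete-time Systems and Forward-flatness}\label{sec:systems}

Let
\begin{equation}\label{eq:sys}
x^{i,+}=f^i(x,u),\qquad i=1,\dots,n,
\end{equation}
be a smooth system with $m$ inputs which is submersive, i.e., $\operatorname{rank}(\partial_{(x,u)}f)=n$, and let $(x_0,u_0)$ be an equilibrium. The system is \emph{forward-flat} if there are $m$ functions of $x$, $u$ and finitely many forward-shifts of $u$ such that, locally, $x$ and $u$ can be recovered from these functions and finitely many of their forward-shifts.

We regard $f$ and $\pi(x,u)=x$ as maps $\mathcal X\times\mathcal U\to\mathcal X^+$. Both send $(x_0,u_0)$ to $x_0$, and all statements refer to sufficiently small neighborhoods of these points. Vector fields and 1-forms are smooth. Sums, intersections and annihilators are taken pointwise, $\rfloor$ denotes contraction, $\subset$ allows equality, and repeated indices are summed.

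By submersivity, the functions $\theta^i=f^i(x,u)$ can be completed by functions $\xi^1,\dots,\xi^m$ to \emph{adapted coordinates} $(\theta,\xi)$, in which $f(\theta,\xi)=\theta$. We write
\[
V=\ker f_*=\spn\{\partial_\xi\},\qquad V^\perp=\spn\{\dd f\}=\spn\{\dd\theta\}.
\]
A vector field is \emph{projectable} if it has the form $a^i(\theta)\partial_{\theta^i}+v$ with $v\in V$. Its pushforward is then $a^i(x^+)\partial_{x^{i,+}}$. A distribution $D$ is projectable if it has a basis of projectable vector fields. Their pushforwards span $f_*(D)$, and since $V=\ker f_*$,
\begin{equation}\label{eq:preimage}
f_*^{-1}(f_*(D))=D+V.
\end{equation}

A codistribution $P$ is \emph{$V$-invariant} if $L_v\omega\in P$ for all $\omega\in P$ and $v\in V$. Because $L_v\theta^i=0$ for $v\in V$, we have
\begin{equation}\label{eq:lie}
L_v(\omega_i\,\dd\theta^i)=(L_v\omega_i)\,\dd\theta^i,\qquad v\in V,
\end{equation}
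for arbitrary functions $\omega_i(\theta,\xi)$. If $P$ has a basis of 1-forms $\omega^s_i(\theta)\dd\theta^i$, its \emph{backward-shift} $\delta^{-1}(P)$ is the codistribution spanned by the 1-forms $\omega^s_i(x)\dd x^i$.

\section{Geometric Tests for Forward-flatness}\label{sec:tests}

We state both tests with the indexing of \cite{SKS}. The words ``largest'' and ``smallest'' refer to inclusion. The two flatness criteria are quoted for context and are not used in any proof.

\subsection{Distribution-based Test}

\begin{algo}[\cite{KDS}]\label{alg:E}
Put $E_0=\spn\{\partial_u\}$. For $k=1,2,\dots$ let
\begin{enumerate}
\item $D_{k-1}$ be the largest projectable subdistribution of $E_{k-1}$,
\item $\Delta_k=f_*(D_{k-1})$,
\item $E_k=\pi_*^{-1}(\Delta_k)$.
\end{enumerate}
The algorithm ends at the first $k=\bar k$ with $\dim(E_k)=\dim(E_{k-1})$.
\end{algo}

We have $E_0\subset E_1$, and the three steps preserve inclusions. Hence the sequence increases, and the stopping condition means $E_k=E_{k-1}$. Forward-flatness is equivalent to $\dim(E_{\bar k-1})=n+m$.

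\subsection{Codistribution-based Test}

\begin{algo}[\cite{KSS}]\label{alg:P}
Put $P_1=\spn\{\dd x\}$. For $k=1,2,\dots$ let
\begin{enumerate}
\item $Q_k=P_k\cap\spn\{\dd f\}$,
\item $P_{k+1}^+$ be the smallest $V$-invariant codistribution containing $Q_k$,
\item $P_{k+1}=\delta^{-1}(P_{k+1}^+)$.
\end{enumerate}
The algorithm ends at the first $k$ with $P_{k+1}=P_k$.
\end{algo}

Forward-flatness is equivalent to the vanishing of the last codistribution. Both tests are formulated under the following regularity assumption.

\begin{assum}\label{ass}
The distributions and codistributions occurring in the steps of Algorithms \ref{alg:E} and \ref{alg:P} have locally constant dimension.
\end{assum}

This is a standing assumption in \cite{KDS} and \cite{KSS}. It also underlies \cite{SKS}, where the normalized bases exist only if $E_{k-1}$, $P_k$ and $Q_k$ have constant dimension.

\section{Duality of the Sequences}\label{sec:duality}

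\subsection{A Technical Result}

Step 3 of Algorithm \ref{alg:P} presupposes the following fact, which is obtained in \cite{KSS} from Cauchy characteristics. To keep the note self-contained, we prove it by the normalization familiar from proofs of the Frobenius theorem.

\begin{lem}\label{lem:basis}
Under Assumption \ref{ass}, $P_{k+1}^+$ has a basis of the form $\omega^s=\omega^s_i(\theta)\dd\theta^i$.
\end{lem}

\begin{proof}
The codistribution $\spn\{\dd\theta\}$ contains $Q_k$ and is $V$-invariant by \eqref{eq:lie}, so it contains $P_{k+1}^+$. After renumbering the $\theta^i$, there is thus a basis
\[
\omega^s=\dd\theta^s+\sum_{i>p}\omega^s_i(\theta,\xi)\,\dd\theta^i,\qquad s=1,\dots,p,
\]
of $P_{k+1}^+$. The 1-form $L_{\partial_{\xi^j}}\omega^s=\sum_{i>p}(\partial_{\xi^j}\omega^s_i)\,\dd\theta^i$ lies in $P_{k+1}^+$ and has no component along $\dd\theta^1,\dots,\dd\theta^p$. It is therefore zero, so the $\omega^s_i$ do not depend on $\xi$.
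\end{proof}

\subsection{Main Result}

\begin{thm}[{\cite[Theorem 10]{SKS}}]\label{thm:main}
Let the submersive system \eqref{eq:sys} satisfy Assumption \ref{ass} around an equilibrium. Then Algorithms \ref{alg:E} and \ref{alg:P} end at the same step $\bar k$, and locally
\[
P_k=E_{k-1}^\perp,\qquad k=1,\dots,\bar k+1.
\]
\end{thm}

\begin{proof}
By definition, $P_1=E_0^\perp$. Suppose that $P_k=E_{k-1}^\perp$, so that
\begin{equation}\label{eq:Q}
Q_k=E_{k-1}^\perp\cap V^\perp=(E_{k-1}+V)^\perp .
\end{equation}
Each of the distributions $E_k$ and $P_{k+1}^\perp$ has a basis consisting of $\partial_{u^1},\dots,\partial_{u^m}$ and nowhere vanishing vector fields of the form $a^i(x)\partial_{x^i}$. For $E_k$ these come from a basis of $\Delta_k$, and for $P_{k+1}^\perp$ from a basis of the kernel of the matrix $(\omega^s_i(x))$ of Lemma \ref{lem:basis}. It therefore suffices to show that such a vector field lies in $E_k$ exactly when it lies in $P_{k+1}^\perp$.

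Put $w=a^i(\theta)\partial_{\theta^i}$. By \eqref{eq:preimage} and the definitions of $\pi$ and $\delta^{-1}$, the condition $a^i(x)\partial_{x^i}\in E_k$ means $w\in D_{k-1}+V$, and the condition $a^i(x)\partial_{x^i}\in P_{k+1}^\perp$ means $w\rfloor P_{k+1}^+=0$. We claim that
\begin{equation}\label{eq:chain}
w\in D_{k-1}+V
\iff w\in E_{k-1}+V
\iff w\rfloor Q_k=0
\iff w\rfloor P_{k+1}^+=0 .
\end{equation}
The middle equivalence is \eqref{eq:Q}. Each outer condition implies its neighbor, because $D_{k-1}\subset E_{k-1}$ and $Q_k\subset P_{k+1}^+$. Two implications remain.

\emph{Maximality.} Let $w\in E_{k-1}+V$. By \eqref{eq:Q} this sum has constant dimension, so a basis for it can be selected from bases of the summands. Hence $w=e+v$ with smooth $e\in E_{k-1}$ and $v\in V$. The vector field $e=w-v$ is projectable and nowhere zero, so it spans a projectable subdistribution of $E_{k-1}$. Thus $e\in D_{k-1}$, and $w\in D_{k-1}+V$.

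\emph{Minimality.} Let $w\rfloor Q_k=0$. Then $Q_k$ lies in the $(n-1)$-dimensional codistribution
\[
N=\{\omega_i\,\dd\theta^i : a^i(\theta)\,\omega_i=0\}.
\]
For $v\in V$ we have $a^i(\theta)L_v\omega_i=L_v(a^i(\theta)\omega_i)$, so $N$ is $V$-invariant by \eqref{eq:lie}. Thus $P_{k+1}^+\subset N$, and $w\rfloor P_{k+1}^+=0$.

This proves \eqref{eq:chain}, and hence $P_{k+1}=E_k^\perp$. In particular, $E_k=E_{k-1}$ holds exactly when $P_{k+1}=P_k$, so the algorithms end together.
\end{proof}

\section{Further Properties}\label{sec:further}

The annihilators of the projectable subdistributions were determined in \cite[Proposition 11]{SKS} with the bases constructed there. They can also be read off from Theorem \ref{thm:main}.

\begin{cor}\label{cor:D}
Under the assumptions of Theorem \ref{thm:main}, $D_{k-1}^\perp=P_k+P_{k+1}^+$ for $k=1,\dots,\bar k$.
\end{cor}

\begin{proof}
Since $P_{k+1}=E_k^\perp$, the 1-forms $\omega^s_i(x^+)\dd x^{i,+}$ span $\Delta_k^\perp$. Hence $(P_{k+1}^+)^\perp=f_*^{-1}(\Delta_k)=D_{k-1}+V$. Using $D_{k-1}\subset E_{k-1}$, we get
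\[
(P_k+P_{k+1}^+)^\perp=E_{k-1}\cap(D_{k-1}+V)=D_{k-1}+(E_{k-1}\cap V).
\]
The distribution $E_{k-1}\cap V$ has constant dimension because $E_{k-1}$, $V$ and their sum do. All its vector fields are projectable, so it is contained in $D_{k-1}$.
\end{proof}

\begin{rem}
The assumption on the dimension of $Q_k$ cannot be avoided by retaining only the smooth 1-forms in $Q_k$. Take $x^+=x+u^2$ with $n=m=1$ at the origin. Here $Q_1$ is nonzero only where $u=0$, so it contains no smooth 1-form except zero, and one would obtain $P_2=0$. On the other hand, $g\,\partial_u$ is projectable only if $2u\,g(x,u)=a(x+u^2)$ for some function $a$. Setting $u=0$ gives $a=0$, and then $g=0$. Thus $D_0=0$ and $E_1^\perp=\spn\{\dd x\}\neq P_2$.
\end{rem}

\section{Example}\label{sec:example}

By \eqref{eq:chain}, the single condition $w\rfloor Q_k=0$ determines both $E_k$ and $P_{k+1}$. We illustrate this for the system studied in \cite{SKS},
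\begin{align*}
x^{1,+}&=\frac{x^2+x^3+3x^4}{u^1+2u^2+1}, &
x^{2,+}&=x^1(x^3+1)(u^1+2u^2-3)+x^4-3u^2,\\
x^{3,+}&=u^1+2u^2, &
x^{4,+}&=x^1(x^3+1)+u^2,
\end{align*}
around the origin, where superscripts are again indices. Choose $\xi^1=x^1$ and $\xi^2=x^3$, and abbreviate $z=\xi^1(\xi^2+1)$. The system equations give
\[
x^2+3x^4=\theta^1(\theta^3+1)-\xi^2,\qquad x^4=\theta^2+3\theta^4-z\theta^3 .
\]
With $\sigma=(\theta^3+1)\dd\theta^1+\theta^1\dd\theta^3$, it follows that
\[
Q_1=\spn\{\sigma,\ \dd\theta^2+3\dd\theta^4-z\,\dd\theta^3\}.
\]
For $w=a^i(\theta)\partial_{\theta^i}$, the condition $w\rfloor Q_1=0$ reads
\[
(\theta^3+1)a^1+\theta^1a^3=0,\qquad a^2+3a^4-za^3=0 .
\]
As the $a^i$ do not depend on $\xi$, this amounts to $a^1=a^3=a^2+3a^4=0$. The solutions of these three equations give $E_1$, and their coefficients give $P_2$:
\[
E_1=\spn\{\partial_{x^4}-3\partial_{x^2},\partial_u\},\qquad
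P_2=\spn\{\dd x^1,\dd x^3,\dd x^2+3\dd x^4\}.
\]
Next, $Q_2=\spn\{\sigma\}$ does not involve $\xi$, and so
\[
E_2=\spn\{x^1\partial_{x^1}-(x^3+1)\partial_{x^3},\partial_{x^2},\partial_{x^4},\partial_u\},\qquad
P_3=\spn\{(x^3+1)\dd x^1+x^1\dd x^3\}.
\]
Finally, $P_3=\spn\{\dd z\}\subset\spn\{\dd\xi\}$ gives $Q_3=0$. Therefore $E_3=\spn\{\partial_x,\partial_u\}$ and $P_4=0$, and the system is forward-flat, in agreement with \cite{SKS}.

\section{Conclusion}

Locally, and under the constant-dimension assumption of the two tests, the duality $P_k=E_{k-1}^\perp$ of \cite{SKS} reduces to the three equivalences \eqref{eq:chain}. The first expresses the maximality of $D_{k-1}$, the last expresses the minimality of $P_{k+1}^+$, and the middle one is linear algebra. The matrix construction of \cite{SKS} remains a method for computing these objects, but their duality does not depend on it.

\end{document}
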